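\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\qi}{q_{\mathrm{ind}}}
\newcommand{\qc}{q_{\mathrm{com}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Individual Momenta in Networked Optimization:\\
Finite Termination on Known Quadratics\\ and Lower Bounds under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much the multi-step dual method for networked optimization gains
when each agent has its own constant step-size and momentum. For every strongly
convex quadratic problem with $m$ independent linear constraints, we prove that
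there are positive step-sizes and nonnegative momenta, depending on the problem,
with which the method reaches the exact optimum in $2m-1$ iterations. This count
is optimal when all agents are coupled. For smooth non-quadratic losses, tuning
to the Hessian at the optimum gives local superlinear convergence. The existence
proof is topological; for acyclic couplings we give explicit parameters. We then
show that the gain depends on exact knowledge of the curvature. If the
curvatures are only known to lie in an interval $[l,u]$ with $l<u$, however
short, then in the worst case over constraint matrices of a given condition
number, individual parameters give no improvement on the convergence factor that
Ghadimi, Shames and Johansson obtain with shared ones. The results are
illustrated on resource allocation and congestion control.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that share resources over a network are often
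coordinated by prices, each adjusted according to the violation of one
constraint~\cite{low}. These updates form a gradient method for the dual problem,
and they are slow when the losses or the network are ill-conditioned. Ghadimi,
Shames and Johansson~\cite{gsj} accelerate them, and their primal counterparts,
with Polyak's momentum term~\cite{polyak}. Their optimal parameters give the
convergence factor
\begin{equation}\label{eq:q}
 q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
They distinguish two situations. If the curvature at the optimum is known,
$\kappa$ is the condition number of the linearized problem. If only bounds $l$
and $u$ on the curvature are known, $\kappa$ is $u/l$ times a condition number of
the network. In both situations all agents use the same momentum. A networked
implementation does not require this, since a private step-size and momentum cost
no additional messages or stored iterates. We ask how far (\ref{eq:q}) can be
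improved by using this freedom.

Several other ways of improving (\ref{eq:q}) are well understood. Longer memories
with shared coefficients do not improve the guarantee that can be given from
spectral bounds alone~\cite{sarlette,ups}. Time-varying parameters can exploit
clustered spectra~\cite{cyclic} and achieve consensus in finite
time~\cite{hendrickx}. For non-quadratic losses, (\ref{eq:q}) is only a local
rate~\cite{lrp,gtd}, and the global worst case with shared parameters has recently
been determined~\cite{hernanz,pt}. Much less is known about individual parameters.
Xin and Khan~\cite{xin} prove linear convergence of a related method when they are
small enough. Point-dependent relaxation factors for discretized elliptic
equations go back at least to Brazier~\cite{brazier}, and unequal damping is known
to outperform the best uniform damping in models of power grids~\cite{molnar}.

The closest mathematical result is due to Friedland~\cite{friedland}: a matrix
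with nonzero principal minors can be given any spectrum by multiplying it by a
\emph{complex} diagonal matrix. Decentralized dynamic pole placement has likewise
been studied over the complex numbers for generic plants~\cite{rrw}. Friedland's
theorem fails over the reals. Indeed, if $S$ is positive definite and $D$ is real
and diagonal, then $DS$ is diagonalizable, so $I-DS$ is nilpotent only if $S$ is
diagonal. We know of no earlier result showing that real, constant, coordinatewise
step-sizes and momenta give finite termination on every positive definite system.

We establish three results. First, when the curvature at the optimum is known, the
$2m$ real parameters of $m$ agents can assign all $2m$ eigenvalues of the
linearized iteration. The optimal local convergence factor is therefore zero on
every network. Second, quadratic problems are solved exactly in $2m-1$ iterations,
and no tuning needs fewer when all agents are coupled. Third, we prove lower bounds
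for all tunings that tolerate independent errors in the agents' local curvatures.
For any $l<u$, these bounds show that the factor of~\cite{gsj} is exactly optimal
among individual tunings, in the worst case over constraint matrices of a given
condition number. The two situations considered in~\cite{gsj} thus have opposite
answers.

Section~\ref{sec:form} fixes the model, and Section~\ref{sec:back} recalls what a
common momentum achieves. Section~\ref{sec:ind} treats known curvature and
Section~\ref{sec:rob} uncertain curvature. Sections~\ref{sec:app}
and~\ref{sec:con} contain applications and conclusions. Proofs are collected in
the appendix.

\section{Assumptions and problem formulation}\label{sec:form}

As in~\cite{gsj}, we consider
\begin{equation}\label{eq:problem}
 \text{minimize } f(x)=\sum_{v=1}^n f_v(x_v)\qquad\text{subject to } Ax=b .
\end{equation}

\begin{assumption}\label{ass:basic}
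The matrix $A\in\R^{m\times n}$ has full row rank. Each $f_v:\R\to\R$ is twice
continuously differentiable, with $0<l_v\le f_v''\le u_v$.
\end{assumption}

Let $x(\mu)$ minimize $f(x)+\mu^\top(Ax-b)$. The dual function has gradient
$Ax(\mu)-b$ and a unique maximizer $\mu^\star$, and $x^\star=x(\mu^\star)$ solves
(\ref{eq:problem}). The dual Hessian at $\mu^\star$ is $-S$, where
\[
 S=AH^{-1}A^\top\succ0,\qquad H=\nabla^2f(x^\star).
\]
Agent $j\in\{1,\dots,m\}$ is responsible for the $j$th constraint. Two distinct
agents $j,j'$ are adjacent in the \emph{coupling graph} if $S_{jj'}\ne0$.
Starting from any pair $\mu(0),\mu(-1)$, the agents run
\begin{equation}\label{eq:method}
 \mu_j(k+1)=\mu_j(k)+\alpha_j\,[Ax(\mu(k))-b]_j
            +\beta_j\big(\mu_j(k)-\mu_j(k-1)\big).
\end{equation}
We call $(\alpha,\beta)\in\R^m\times\R^m$ a \emph{tuning}. The multi-step dual
method of~\cite{gsj} is the case where neither parameter depends on $j$.

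Put $D=\diag(\alpha)$, $B=\diag(\beta)$ and $y(k)=\mu(k)-\mu^\star$. The
linearization of (\ref{eq:method}) multiplies the state $(y(k),y(k-1))$ by
\begin{equation}\label{eq:Gamma}
 \Gamma_S=\begin{bmatrix} I+B-DS&-B\\ I&0\end{bmatrix}.
\end{equation}
The \emph{convergence factor} is the spectral radius $\rho(\Gamma_S)$, which is
also the quantity optimized in~\cite{gsj}. It governs global convergence for
quadratic losses, where the linearization is exact, and local convergence
otherwise.

The designer's knowledge is described by a nonempty compact set $\cS$ of symmetric
positive definite matrices that contains $S$. The best factor that can be
guaranteed is
\[
 \qi(\cS)=\inf_{\alpha,\beta\in\R^m}\ \max_{S\in\cS}\ \rho(\Gamma_S).
\]
No restriction is placed on the signs or sizes of the parameters. We write
$\qc(\cS)$ for the same infimum under the constraint $\beta_1=\dots=\beta_m$.

\section{Background on methods with a common momentum}\label{sec:back}

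With a common momentum, individual step-sizes act as a diagonal preconditioner.
The relevant condition number is therefore
\[
 \kappa(\cS)=\inf\{\kappa:\ \text{some diagonal }\Lambda\succ0\text{ has }
 \Lambda\preceq S\preceq\kappa\Lambda\text{ for all }S\in\cS\}.
\]
Part (i) below is the classical optimality of Polyak's parameters. Part (ii) is
the form in which we shall use it.

\begin{proposition}\label{prop:common}
(i) $\qc(\cS)=q(\kappa(\cS))$.

(ii) Let $0<r<1$. If a tuning has $\rho(\Gamma_S)\le r$ for all $S\in\cS$ and
$\beta_j\le r^2$ for all $j$, then $r\ge q(\kappa(\cS))$.
\end{proposition}

Since $\det\Gamma_S=\prod_j\beta_j$, a factor $r$ only forces the geometric mean
of the $|\beta_j|$ to be at most $r^2$. By part (ii), any improvement requires an
agent with $\beta_j>r^2$. Such an agent could not converge with factor $r$ if all
other prices were frozen, so it must rely on its neighbors to damp it.

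\section{A multi-step method with individual momenta}\label{sec:ind}

\subsection{Eigenvalue assignment and finite termination}

In this section $S$ is known. Our first main result is that the spectrum of
(\ref{eq:Gamma}) can then be chosen freely.

\begin{theorem}\label{thm:assign}
Let $S\in\R^{m\times m}$ be symmetric and positive definite, and let $\chi$ be a
real monic polynomial of degree $2m$ with $\chi(1)\neq0$. Then there is a real
tuning for which $\det(zI-\Gamma_S)=\chi(z)$. For $\chi(z)=z^{2m}$, every such
tuning has $\alpha_j>0$ and $\beta_j\ge0$ for all $j$. In particular,
$\qi(\{S\})=0$.
\end{theorem}

There are $2m$ polynomial equations in $2m$ unknowns, so there are no spare
parameters with which to make a complex solution real. The proof deforms $S$ to
the identity and shows that no solution escapes to infinity on the way. This step
follows the idea of Friedland's complex argument~\cite{friedland}. At $S=I$, the
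task is to distribute $m$ quadratic factors among $m$ agents, which can be done in
$m!$ ways. Exchanging two agents exchanges two \emph{pairs} of coordinates and
hence preserves orientation. All $m!$ solutions therefore count with the same
sign, and they cannot all cancel during the deformation. With one parameter per
agent, an exchange reverses orientation and the signed count is zero for $m\ge2$.
Signed counts of real solutions were used for static output feedback by Eremenko
and Gabrielov~\cite{eg}.

\begin{corollary}\label{cor:finite}
Under Assumption~\ref{ass:basic}, there are $\alpha_j>0$ and $\beta_j\ge0$,
depending only on $S$, with the following properties.

(i) If the losses are quadratic, then $\mu(k)=\mu^\star$ for all $k\ge2m-1$, from
every initial pair.

(ii) For general losses, $\|\mu(k)-\mu^\star\|^{1/k}\to0$ from every initial pair
sufficiently close to $(\mu^\star,\mu^\star)$.
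\end{corollary}

For quadratic losses, $S$ depends neither on $b$ nor on the linear terms of the
losses, so one tuning serves for all values of these data. We say that a tuning
\emph{terminates in $K$ iterations} on a quadratic problem if $\mu(k)=\mu^\star$
for all $k\ge K$ and all initial pairs.

\begin{proposition}\label{prop:time}
Suppose that a tuning terminates in $K$ iterations on a quadratic problem. If the
largest independent set of the coupling graph has $a$ elements, then
$K\ge 2m/a-1$. In particular, $2m-1$ is the least possible number of iterations
when the coupling graph is complete.
\end{proposition}

\subsection{Explicit parameters for acyclic couplings}

On a tree, one sweep of messages computes a terminating tuning. The recursion is
that of Gaussian elimination, and the construction is in the spirit of the
point-dependent relaxation factors of~\cite{brazier}.

\begin{proposition}\label{prop:tree}
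Let the losses be quadratic and the coupling graph a rooted forest of height $h$.
Proceeding from the leaves, set
\[
 \frac1{\alpha_j}=S_{jj}-\sum_{c\text{ child of }j}\alpha_cS_{jc}^2,
 \qquad \beta_j=\alpha_jS_{jj}-1 .
\]
This tuning terminates in $2h+1$ iterations.
\end{proposition}

\begin{example}
Let $m=2$, $S_{11}=S_{22}=1$ and $S_{12}=s$ with $0<|s|<1$.
Proposition~\ref{prop:tree} gives $\alpha=(1,1/(1-s^2))$ and
$\beta=(0,s^2/(1-s^2))$. For $s^2>1/2$ the second momentum exceeds one, a value
that would make the iteration unstable if both agents used it.
\end{example}

\begin{remark}
For general coupling graphs, Theorem~\ref{thm:assign} is an existence result. We
do not give an efficient procedure for finding the parameters, nor a bound on the
iterates before termination.
\end{remark}

\section{Robustness analysis}\label{sec:rob}

We now let the local curvature of every agent be uncertain.

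\begin{assumption}\label{ass:unc}
There are a nominal matrix $S$ and a number $\delta>0$ such that $S+\Xi\in\cS$ for
every real diagonal $\Xi$ with $|\Xi_{jj}|\le\delta S_{jj}$ for all $j$.
\end{assumption}

If only the bounds $l_v<u_v$ are known, this holds for some $\delta$ as soon as
each constraint contains a variable that appears in no other constraint. In
congestion control, that is the single-link flow condition
of~\cite[Assumption~2]{gsj}. We measure the strength of the coupling by
\[
 \eta=\max_j\Big(\sum_{j'\ne j}\frac{S_{jj'}^2}{S_{jj}S_{j'j'}}\Big)^{1/2}.
\]
A small $\eta$ does not mean that the problem is well-conditioned. If $S$ is the
Laplacian of a $d$-regular graph plus any positive multiple of $I$, then
$\eta\le d^{-1/2}$.

\begin{theorem}\label{thm:robust}
Under Assumption~\ref{ass:unc}, if $\eta\le\delta/3$, then
\[
 e^{-6\eta/\delta}\,q(\kappa(\cS))\ \le\ \qi(\cS)\ \le\ q(\kappa(\cS)).
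\]
\end{theorem}

The proof limits how much damping an agent can receive from its neighbors. It
shows that a tuning with guaranteed factor $r$ must satisfy
$\beta_j\le(re^{6\eta/\delta})^2$ at every agent, after which
Proposition~\ref{prop:common} applies. Its starting point is the conformal mapping
argument for gain margins~\cite{tannenbaum}, which was applied to shared
parameters in~\cite{ups}. The bound is informative when $\eta/\delta$ is small
compared with $\kappa(\cS)^{-1/2}$. This suffices to determine the worst case
exactly in the setting of~\cite[Theorem~2]{gsj}.

\begin{corollary}\label{cor:minimax}
Fix $0<l\le u$ and $\kappa_A>1$, and let
$\cS_A=\{AH^{-1}A^\top: H\text{ diagonal},\ lI\preceq H\preceq uI\}$. Then
\[
 \sup_A\ \qi(\cS_A)=
 \begin{cases}
  0,& l=u,\\[1mm]
  \dfrac{\sqrt{u\kappa_A}-\sqrt l}{\sqrt{u\kappa_A}+\sqrt l},& l<u,
 \end{cases}
\]
where $A$ ranges over full-row-rank matrices of all sizes for which $AA^\top$ has
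condition number at most $\kappa_A$.
\end{corollary}

The tuning in Corollary~\ref{cor:minimax} may depend on all entries of $A$.
Moreover, in the examples that approach the supremum, $AA^\top$ has only two
distinct eigenvalues and the coupling graph is complete. The lower bound is thus
caused neither by a rich network spectrum nor by long communication paths.

Theorem~\ref{thm:robust} does not cover strong couplings between few neighbors.
The next bound is useful in that case. It adapts the familiar argument that
information travels one hop per iteration (see, e.g.,~\cite{scaman}). That
argument alone cannot bound the asymptotic factor, as Theorem~\ref{thm:assign}
shows, but it does so once robustness is required.

\begin{theorem}\label{thm:distance}
Under Assumption~\ref{ass:unc}, let $j\neq j'$ be at finite distance $p-1$ in the
coupling graph of the nominal matrix $S$. Then
\[
 \qi(\cS)^p\ \ge\ \min\Big\{\frac1e,\
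 \frac{\delta\sqrt{S_{jj}S_{j'j'}}\;|(S^{-1})_{jj'}|}{6p}\Big\}.
\]
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Resource allocation}

Theorem~\ref{thm:assign} also applies to the primal method of~\cite{gsj}, which
keeps every iterate feasible. Suppose that $n\ge2$ nodes of a connected network
share a budget $\sum_vx_v=x_{\rm tot}$. Let $Z\in\R^{n\times(n-1)}$ be the oriented
incidence matrix of a spanning tree, and let $x^0$ be feasible. Each tree edge $j$
maintains the amount $t_j$ transferred across it:
\[
 x(k)=x^0+Zt(k),\qquad
 t_j(k+1)=t_j(k)-\alpha_j[Z^\top\nabla f(x(k))]_j+\beta_j\big(t_j(k)-t_j(k-1)\big).
\]
With shared parameters, this is the multi-step weighted gradient method with
weight matrix $ZZ^\top$. Its linearization is (\ref{eq:Gamma}) with
$S=Z^\top HZ\succ0$. For known quadratic losses, suitable constant edge parameters
therefore give the optimal allocation in $2n-3$ iterations, and the budget is met
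throughout.

\subsection{Internet congestion control}

Here the agents are links and $A$ is the routing matrix. We treat the capacity
constraints as equalities, as in~\cite{gsj}, take quadratic utilities, and omit
bounds on the source rates.

Consider first three links, one flow on each link, and a fourth flow through all
three, with unit curvatures. Then $S=I+\mathbf1\mathbf1^\top$, and the best shared
parameters give the factor $q(4)=1/3$. The tuning
\[
 \alpha=\Big(\tfrac12,\ 1-\tfrac1{\sqrt2},\ 1+\tfrac1{\sqrt2}\Big),\qquad
 \beta=\Big(0,\ 1-\tfrac1{\sqrt2},\ 1+\tfrac1{\sqrt2}\Big)
\]
terminates in five iterations. To verify this, note that the matrix $P(z)$ in
(\ref{eq:P}) below has off-diagonal entries $1$ and diagonal entries $2z$ and
$2z-1+1/z\pm\sqrt2(z-1)$. Its determinant is $4z^3$, so $\Gamma_S$ is nilpotent.
By Proposition~\ref{prop:time}, no tuning terminates in four iterations.

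Consider next $m\ge2$ links in a line, with one flow on each link and one on each
pair of consecutive links. Fix $0<\gamma<1$. Give the two-link flows inverse
curvature $\gamma$. Give the single-link flows inverse curvature $(1-\gamma)^2$ in
the interior and $1-\gamma+\gamma^2$ at the two ends. Then $S$ is tridiagonal, with
diagonal entries $1+\gamma^2$ and off-diagonal entries $\gamma$. Its eigenvalues
lie between $(1-\gamma)^2$ and $(1+\gamma)^2$, so shared parameters give the factor
$\gamma$. Proposition~\ref{prop:tree} gives termination in at most $m+1$
iterations.

Now let the single-link curvatures be uncertain, so that $\cS$ consists of the
matrices in Assumption~\ref{ass:unc}, with $\delta(1+\gamma^2)<(1-\gamma)^2$. We
have $\det S=1+\gamma^2+\dots+\gamma^{2m}\le1/(1-\gamma^2)$ and
$|(S^{-1})_{1m}|=\gamma^{m-1}/\det S$. Theorem~\ref{thm:distance} with $p=m$ gives
\[
 \qi(\cS)\ \ge\ \gamma\,\Big(\frac{\delta(1-\gamma^4)}{6m}\Big)^{1/m}.
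\]
Shared parameters achieve $\gamma+O(\delta)$. Hence $\qi(\cS)\to\gamma$ as
$m\to\infty$ whenever $\delta\to0$ and $\log(1/\delta)=o(m)$. On this network, any
fixed improvement on $\gamma$ requires curvature errors that are exponentially
small in the number of links.

\section{Conclusions}\label{sec:con}

Individual step-sizes and momenta reduce the local convergence factor of the
multi-step dual method to zero on every network, provided that the curvature at
the optimum is known. When the curvatures are only known to lie in a nondegenerate
interval, the shared tuning of~\cite{gsj} is already optimal in the worst case over
constraint matrices of a given condition number. Two questions remain open: whether
terminating parameters can be computed efficiently for general coupling graphs, and
the exact value of $\qi(\cS)$ for a given strongly coupled network.

\appendix

\subsection{Preliminaries}

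Taking a Schur complement in (\ref{eq:Gamma}) gives
$\det(zI-\Gamma_S)=\det\big(z^2I-z(I+B-DS)+B\big)$. If $D$ is invertible, define
the diagonal matrices $M=D^{-1}$ and $N=D^{-1}B$, and for $z\ne0$ put
\begin{equation}\label{eq:P}
 P(z)=Mz+(S-M-N)+N/z=S+(z-1)(M-N/z).
\end{equation}
Then $P(z)$ is symmetric, $P(1)=S$, and
\begin{equation}\label{eq:char}
 \det(zI-\Gamma_S)=\det\big(zP(z)\big)/\det M .
\end{equation}

\begin{lemma}\label{lem:definite}
Let $S\succ0$ and $\rho(\Gamma_S)\le r<1$. Then all $\alpha_j$ are positive,
$P(z)\succ0$ for real $z>r$, and $P(z)\prec0$ for real $z<-r$.
\end{lemma}

\begin{IEEEproof}
Since $\det(DS)=\det(I-\Gamma_S)\neq0$, the matrix $D$ is invertible. By
(\ref{eq:char}), $P(z)$ is nonsingular for $|z|>r$, so its inertia is constant on
each of the two half-lines. From $P(1)=S$ we get $P(z)\succ0$ on $(r,\infty)$.
Since $P(z)/z\to M$ as $z\to+\infty$ and $M$ is invertible, $M\succ0$. The same
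limit as $z\to-\infty$ gives $P(z)\prec0$ on $(-\infty,-r)$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:common}}

We begin with (ii). Lemma~\ref{lem:definite} gives $M\succ0$, $P(r)\succeq0$ and
$P(-r)\preceq0$ for every $S\in\cS$. As $N\preceq r^2M$,
\[
 (1-r)^2M\preceq(1-r)(M-N/r)\preceq S\preceq(1+r)(M+N/r)\preceq(1+r)^2M .
\]
Hence $\kappa(\cS)\le(1+r)^2/(1-r)^2$, which is equivalent to
$r\ge q(\kappa(\cS))$.

For (i), a common momentum $\beta$ with guaranteed factor $r\in(0,1)$ satisfies
$|\beta|^m=|\det\Gamma_S|\le r^{2m}$, so (ii) gives the lower bound. Conversely,
suppose that $\Lambda\preceq S\preceq\kappa\Lambda$ on $\cS$. Take
$D=\bar\alpha\Lambda^{-1}$ with $\bar\alpha=4/(1+\sqrt\kappa)^2$, and
$\beta=q(\kappa)^2$. The eigenvalues of $\Gamma_S$ are the roots of
$z^2-(1+\beta-\bar\alpha\lambda)z+\beta$, where $\lambda\in[1,\kappa]$ runs over
the eigenvalues of $\Lambda^{-1}S$. Since
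$|1+\beta-\bar\alpha\lambda|\le2\sqrt\beta$, they all have modulus $q(\kappa)$.

\subsection{Proof of Theorem~\ref{thm:assign}}

We use the following consequence of the homotopy invariance of the Brouwer
degree~\cite[Ch.~1]{deimling}. Let $\Phi_s$, $s\in[0,1]$, be a continuous homotopy
of maps from a closed ball in $\R^{2m}$ to $\R^{2m}$, with no zeros on the
boundary. Suppose that $\Phi_0$ is smooth, that its Jacobian determinant is nonzero
at each of its zeros, and that the signs of these determinants have a nonzero sum.
Then $\Phi_1$ has a zero.

\emph{Step 1: change of variable.} The polynomial
$\chi_1(w)=w^{2m}\chi(1+1/w)/\chi(1)$ is real and monic of degree $2m$, and
$\chi_1(0)=1/\chi(1)$. It suffices to find real diagonal matrices $T$ and $M$ with
\begin{equation}\label{eq:goal}
 \det\big((w^2+w)S+wT+M\big)=\chi_1(w)\det S .
\end{equation}
Indeed, setting $w=0$ gives $\det M=\det S/\chi(1)\neq0$. We may thus define a
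tuning by $N=M-T$, $D=M^{-1}$ and $B=DN$. For $z=1+1/w$, the matrix in
(\ref{eq:goal}) equals $w^2zP(z)$. Hence $\det(zP(z))=\chi(z)\det M$, and
(\ref{eq:char}) gives the claim.

\emph{Step 2: the homotopy.} For $s\in[0,1]$ let
\[
 S_s=(1-s)I+sS\succ0,\qquad \chi_0(w)=\prod_{j=1}^m(w^2+j^2),\qquad
 \chi_s=(1-s)\chi_0+s\chi_1 .
\]
Identify $(T,M)$ with $(T_{11},M_{11},\dots,T_{mm},M_{mm})\in\R^{2m}$. The
polynomial
\[
 \frac{\det\big((w^2+sw)S_s+wT+M\big)}{\det S_s}-\chi_s(w)
\]
has degree less than $2m$. Let $\Phi_s(T,M)\in\R^{2m}$ be its coefficient vector.
A zero of $\Phi_1$ solves (\ref{eq:goal}).

\emph{Step 3: the zeros of $\Phi_s$ are bounded uniformly in $s$.} Suppose not.
Then there is a sequence of triples $(s,T,M)$ with $\Phi_s(T,M)=0$ along which
\[
 R=\max_j\max\{|T_{jj}|,|M_{jj}|^{1/2}\}\to\infty .
\]
Replacing $w$ by $Rw$ and dividing by $R^{2m}$ gives
\[
 \det\big((w^2+sw/R)S_s+wT/R+M/R^2\big)=R^{-2m}\chi_s(Rw)\det S_s .
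\]
Pass to a subsequence along which $S_s\to\bar S\succ0$, $T/R\to\bar T$ and
$M/R^2\to\bar M$. By the choice of $R$, $(\bar T,\bar M)\ne(0,0)$. The
coefficients of $\chi_s$ are bounded, so in the limit
\begin{equation}\label{eq:limit}
 \det(w^2\bar S+w\bar T+\bar M)=w^{2m}\det\bar S .
\end{equation}
Put $k_j=0$ if $\bar M_{jj}\ne0$, put $k_j=1$ if $\bar M_{jj}=0\ne\bar T_{jj}$, and
put $k_j=2$ otherwise. Divide row $j$ of the matrix in (\ref{eq:limit}) by
$w^{k_j}$ and let $w\to0$. If $k_j<2$, the row tends to a nonzero multiple of the
$j$th unit vector. If $k_j=2$, it equals row $j$ of $\bar S$. The limiting
determinant is therefore a nonzero multiple of the principal minor of $\bar S$ on
$\{j:k_j=2\}$, which is positive (an empty minor is $1$). Thus the left side of
(\ref{eq:limit}) vanishes at $w=0$ to order exactly $\sum_jk_j$. This sum is less
than $2m$ because $(\bar T,\bar M)\ne(0,0)$, a contradiction.

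\emph{Step 4: the signed count at $s=0$.} Write $g_j(w)=w^2+T_{jj}w+M_{jj}$. The
equation $\Phi_0=0$ reads $\prod_jg_j=\chi_0$. By unique factorization over the
reals, it has exactly $m!$ solutions, one for each ordering of the irreducible
factors $w^2+j^2$.

At such a solution, the derivative of $\Phi_0$ maps polynomials
$\pi_1,\dots,\pi_m$ of degree at most one to $\sum_j\pi_j\prod_{j'\ne j}g_{j'}$.
If this sum is zero, then $g_j$ divides $\pi_j$ for each $j$, because the $g_j$ are
pairwise coprime. Hence every $\pi_j$ is zero, and the derivative is nonsingular.

The map $\Phi_0$ is invariant under permutations of the pairs $(T_{jj},M_{jj})$.
These permutations act transitively on the $m!$ zeros, and each has determinant
$+1$ on $\R^{2m}$. By the chain rule, the Jacobian determinant is the same at all
zeros, so the signs sum to $\pm m!$. Applying the degree argument on a ball whose
interior contains all the zeros in Step~3, we obtain a zero of $\Phi_1$.

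\emph{Step 5: signs of the parameters.} If $\chi(z)=z^{2m}$, then
Lemma~\ref{lem:definite} applies with $r=0$. It gives $M\succ0$ and
$N=\lim_{z\downarrow0}zP(z)\succeq0$, that is, $\alpha_j>0$ and $\beta_j\ge0$.

\subsection{Proof of Corollary~\ref{cor:finite}}

Take the tuning for $\chi(z)=z^{2m}$, so that $\Gamma_S^{2m}=0$. For quadratic
losses this gives $y(2m)=y(2m-1)=0$, which proves (i).

In general, the map $\Psi$ that advances the state $(y(k),y(k-1))$ is continuously
differentiable, fixes the origin, and has derivative $\Gamma_S$ there. Hence
$\Psi^{2m}$ has derivative zero at the origin. For every $\varepsilon\in(0,1)$
there is thus a ball around the origin on which
$\|\Psi^{2m}(\xi)\|\le\varepsilon\|\xi\|$. An orbit of $\Psi^{2m}$ that starts in
the ball for $\varepsilon=1/2$ eventually stays in each of these balls. The
intermediate iterates are controlled by a local Lipschitz constant of $\Psi$, and
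(ii) follows.

\subsection{Proof of Proposition~\ref{prop:time}}

Termination in $K$ iterations means that $\Gamma_S^{K+1}=0$. Let
$J=\{j:\beta_j=0\}$. The principal submatrix of $P(z)$ on $J$ is affine in $z$. By
Lemma~\ref{lem:definite} with $r=0$, it is positive definite for $z>0$ and negative
definite for $z<0$, so it vanishes at $z=0$. Its off-diagonal entries are those of
$S$. Hence $J$ is an independent set, and $|J|\le a$.

The kernel of $\Gamma_S$ is $\{(0,y):By=0\}$, which has dimension $|J|$. Therefore
$2m=\dim\ker\Gamma_S^{K+1}\le(K+1)|J|\le(K+1)a$.

\subsection{Proof of Proposition~\ref{prop:tree}}

The numbers $1/\alpha_j$ are the pivots of Gaussian elimination on $S$ when
children are eliminated before their parents, so they are positive. Let
$E_{jc}=S_{jc}$ if $c$ is a child of $j$, and let all other entries of $E$ be zero.
Each agent has at most one parent, so $EDE^\top$ is diagonal. The definition of the
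tuning gives $N=EDE^\top$ and $S-M-N=E+E^\top$. Hence
\[
 P(z)=z\,(I+ED/z)\,M\,(I+DE^\top/z).
\]
Since $(ED)^{h+1}=0$, we obtain
\[
 P(z)^{-1}=\frac1z\sum_{s=0}^h\sum_{t=0}^h(-DE^\top/z)^s\,D\,(-ED/z)^t .
\]
For large $|z|$, the error recursion gives
\[
 \sum_{k\ge0}y(k)z^{-k}=P(z)^{-1}\big(zMy(0)-Ny(-1)\big).
\]
The matrix $(ED)^h$ has nonzero columns only at agents of depth $h$. These are
leaves, where $N_{jj}=0$, so $(ED)^hN=0$. The right side is therefore a polynomial
in $1/z$ of degree at most $2h$, and $y(k)=0$ for $k\ge2h+1$.

\subsection{Proof of Theorem~\ref{thm:robust}}

The upper bound is Proposition~\ref{prop:common}(i). For a positive diagonal
$\Delta$, replacing $\cS$ by $\Delta\cS\Delta$ and $D$ by $\Delta^{-2}D$ changes
each iteration matrix by a similarity, and preserves $\eta$, $\delta$ and
$\kappa(\cS)$. We may therefore assume that the nominal matrix has $S_{jj}=1$.

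Fix $r\in(0,1)$ and a tuning whose factor is at most $r$ on all of $\cS$. Let $P$
be given by (\ref{eq:P}) for the nominal matrix. For every real diagonal $\Xi$ with
$\|\Xi\|\le\delta$, the matrix $P(z)+\Xi$ is nonsingular in $|z|>r$. In particular,
$G(z)=P(z)^{-1}$ is analytic there, and $zG(z)\to D$ as $z\to\infty$. We write
$\mathbf e_j$ for the $j$th unit vector.

\begin{lemma}\label{lem:green}
For every $j$ and every $|z|>r$,
\[
 |\delta G_{jj}(z)|\le\frac1{\sinh\log(|z|/r)} .
\]
For $j'\ne j$, the same bound holds with $G$ replaced by
$(P+\delta\mathbf e_{j'}\mathbf e_{j'}^\top)^{-1}$.
\end{lemma}

\begin{IEEEproof}
For real $|\xi|\le\delta$ we have
$0\ne\det(P+\xi\mathbf e_j\mathbf e_j^\top)=(1+\xi G_{jj})\det P$. Thus
$\delta G_{jj}$ takes values in the complex plane slit along $(-\infty,-1]$ and
$[1,\infty)$, and it vanishes at infinity. The map
$\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the unit disc conformally onto this slit
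plane. By the Schwarz lemma in the variable $r/z$, we have
$\delta G_{jj}=2\zeta/(1+\zeta^2)$ with $|\zeta|\le r/|z|$. Hence
$|\delta G_{jj}|\le2|\zeta|/(1-|\zeta|^2)$, which gives the bound. Only the $j$th
diagonal entry was varied, so the argument also proves the second statement.
\end{IEEEproof}

Let $\varepsilon>0$ satisfy $\eta/\delta\le\varepsilon\le1/3$. We claim that
\begin{equation}\label{eq:claim}
 \max_j\beta_j\le(re^{6\varepsilon})^2 .
\end{equation}
Given the claim, either $re^{6\varepsilon}\ge1$, or
Proposition~\ref{prop:common}(ii) applies with $re^{6\varepsilon}$ in place of $r$.
In both cases $re^{6\varepsilon}\ge q(\kappa(\cS))$. The theorem follows by taking
infima over $r$ and $\varepsilon$.

Suppose that (\ref{eq:claim}) fails, and let $j$ be an agent with the largest
momentum. Put $R_0=\sqrt{\beta_j}$ and $g=\log(R_0/r)>6\varepsilon$. Write
$z=R_0e^{\tau+i\theta}$ and define
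\[
 \varphi(\tau)=\frac1{\max_\theta|\delta G_{jj}(z)|}\quad(\tau>-g),\qquad
 \psi(\tau)=\min_\theta\frac{|P_{jj}(z)|}{\delta}\quad(\tau>0).
\]
The function $G_{jj}$ is not identically zero and is analytic in $|z|>r$,
including at infinity. By the maximum principle, $\varphi$ is nondecreasing. By
Hadamard's three-circle theorem, $\log\varphi$ is concave. Lemma~\ref{lem:green}
gives
\begin{equation}\label{eq:phi}
 \varphi(\tau)\ge\sinh(g+\tau).
\end{equation}

\emph{Step 1: outside the circle $|z|=R_0$, the neighbors have little effect.} Let
$\tau>0$ and $R=R_0e^\tau$. For a complex unit vector $x$, put $a_+=x^*P(R)x$ and
$a_-=-x^*P(-R)x$. Lemma~\ref{lem:definite}, applied to $S-\delta I$ and to
$S+\delta I$, gives $a_\pm\ge\delta$. From (\ref{eq:P}),
\[
 x^*P(z)x=a_+\cos^2\tfrac\theta2-a_-\sin^2\tfrac\theta2
          +i\sin\theta\;x^*(MR-N/R)x .
\]
All momenta are at most $R^2e^{-2\tau}$ and $M\succ0$, so
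$MR-N/R\succeq(MR+N/R)\tanh\tau$. Also $x^*(MR+N/R)x=(a_++a_-)/2$. Therefore
\begin{align*}
 |x^*P(z)x|^2&\ge\tanh^2\tau\,\Big[\big(a_+\cos^2\tfrac\theta2-a_-\sin^2\tfrac\theta2\big)^2
   +(a_++a_-)^2\sin^2\tfrac\theta2\cos^2\tfrac\theta2\Big]\\
 &=\tanh^2\tau\,\big[a_+^2\cos^2\tfrac\theta2+a_-^2\sin^2\tfrac\theta2\big]
 \ \ge\ \delta^2\tanh^2\tau .
\end{align*}
Let $\hat P$ be $P$ with row and column $j$ removed. Taking $x_j=0$ shows that
$\hat P(z)$ is invertible and $\|\hat P(z)^{-1}\|\le\delta^{-1}\coth\tau$. Let
$\sigma$ be column $j$ of $S$ without its diagonal entry, so that
$\|\sigma\|\le\eta$. The Schur complement formula
$1/G_{jj}=P_{jj}-\sigma^\top\hat P^{-1}\sigma$ now yields
\begin{equation}\label{eq:close}
 |\varphi(\tau)-\psi(\tau)|\le\varepsilon^2\coth\tau\qquad(\tau>0).
\end{equation}

\emph{Step 2: the agent on its own.} Since $N_{jj}=R_0^2M_{jj}$, there are real
numbers $c_0$ and $c_1>0$ with $P_{jj}(z)/\delta=c_0+c_1\cosh(\tau+i\theta)$. As
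$R_0>r$, Lemma~\ref{lem:definite} gives $P_{jj}(R_0)\ge\delta$ and
$P_{jj}(-R_0)\le-\delta$. Hence $c_1-|c_0|\ge1$. The identity
\[
 |c_0+c_1\cosh(\tau+i\theta)|^2
 =(c_1\cos\theta+c_0\cosh\tau)^2+(c_1^2-c_0^2)\sinh^2\tau
\]
gives, after minimizing over $\theta$,
\[
 \Big(\frac{\psi(\tau)}{\sinh\tau}\Big)^2
 =c_1^2-c_0^2+\Big(\max\Big\{0,\frac{|c_0|\cosh\tau-c_1}{\sinh\tau}\Big\}\Big)^2 .
\]
The last fraction has derivative $(c_1\cosh\tau-|c_0|)/\sinh^2\tau>0$. Thus
$\psi(\tau)/\sinh\tau$ is nondecreasing and at least $1$.

\emph{Step 3: comparison on the circle $|z|=R_0$.} Define $\tau_1$ by
$\sinh\tau_1=3\varepsilon$. Then $\tau_1\le3\varepsilon<g/2$ and
$\cosh\tau_1\le\sqrt2$. Put $L=\psi(\tau_1)/\sinh\tau_1\ge1$. By (\ref{eq:phi}) and
(\ref{eq:close}),
\[
 \varphi(-\tau_1)\ge\sinh(g-\tau_1)\ge3\varepsilon,\qquad
 \varphi(\tau_1)\ge3\varepsilon L-\tfrac{\sqrt2}{3}\varepsilon
 \ge\tfrac52\varepsilon L .
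\]
Concavity of $\log\varphi$ gives $\varphi(0)^2\ge\frac{15}2\varepsilon^2L$.

Now define $\tau_0\in(0,\tau_1)$ by $\sinh\tau_0=\varepsilon/\sqrt L$. Monotonicity
of $\varphi$, (\ref{eq:close}) and Step~2 give
\[
 \varphi(0)\le\varphi(\tau_0)\le L\sinh\tau_0+\varepsilon^2\coth\tau_0
 \le(1+\sqrt2)\,\varepsilon\sqrt L .
\]
Since $(1+\sqrt2)^2<15/2$, the two estimates contradict each other. This proves
(\ref{eq:claim}).

\subsection{Proof of Corollary~\ref{cor:minimax}}

If $l=u$, then $\cS_A$ is a single matrix and Theorem~\ref{thm:assign} applies. Let
$l<u$. Choosing $\Lambda$ to be a multiple of $I$ shows that
$\kappa(\cS_A)\le\kappa_Au/l$, which gives the upper bound by
Proposition~\ref{prop:common}.

For the lower bound, let $m\ge2$, $c=(\kappa_A-1)/m$ and
$A=[\,I_m\ \ \sqrt c\,\mathbf1\,]$. The matrix $AA^\top=I+c\mathbf1\mathbf1^\top$
has eigenvalues $1$ and $\kappa_A$. Suppose that $\Lambda\preceq AA^\top/u$ and
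$AA^\top/l\preceq\kappa\Lambda$ for a diagonal $\Lambda$. Averaging over all
permutations of the agents preserves both inequalities and makes $\Lambda$ a
multiple of $I$. Hence $\kappa\ge\kappa_Au/l$, and so $\kappa(\cS_A)=\kappa_Au/l$.

Take the nominal matrix $S=\frac12(1/l+1/u)AA^\top$. Varying the first $m$ diagonal
entries of $H$ shows that Assumption~\ref{ass:unc} holds, and
\[
 \delta=\frac{u-l}{(u+l)(1+c)},\qquad \eta=\frac{c\sqrt{m-1}}{1+c},\qquad
 \frac\eta\delta\le\frac{(\kappa_A-1)(u+l)}{(u-l)\sqrt m}.
\]
By Theorem~\ref{thm:robust}, $\qi(\cS_A)\to q(\kappa_Au/l)$ as $m\to\infty$.

\subsection{Proof of Theorem~\ref{thm:distance}}

Normalize the diagonal of $S$ to one, and let $r$, $P$ and $G$ be as in the proof
of Theorem~\ref{thm:robust}. Lemma~\ref{lem:green} did not use the condition on
$\eta$, so it applies here. Put $R=re^{1/p}$. If $R>1$, then $r^p>1/e$ and we are
done. Assume that $R\le1$.

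Let $\tilde G=(P+\delta\mathbf e_{j'}\mathbf e_{j'}^\top)^{-1}$. Since $G$ is
symmetric, the Sherman--Morrison formula gives
\[
 (\delta G_{jj'})^2=(\delta G_{jj}-\delta\tilde G_{jj})(1+\delta G_{j'j'}).
\]
On $|z|=R$, Lemma~\ref{lem:green} bounds each of $|\delta G_{jj}|$,
$|\delta\tilde G_{jj}|$ and $|\delta G_{j'j'}|$ by $1/\sinh(1/p)\le p$. Hence
$|\delta G_{jj'}|\le\sqrt{2p(1+p)}\le2p$ on this circle.

Write $P(z)=P_0(z)+S_0$, where $P_0(z)$ is diagonal and $S_0$ is the off-diagonal
part of $S$. For large $|z|$,
\[
 G=\sum_{k\ge0}(-P_0^{-1}S_0)^kP_0^{-1},\qquad P_0(z)^{-1}=O(1/|z|).
\]
The $(j,j')$ entry of the $k$th term vanishes for $k<p-1$, because $j$ and $j'$ are
at distance $p-1$. Thus $z^pG_{jj'}(z)$ is analytic in $|z|>r$, including at
infinity. The maximum principle on $|z|\ge R$, evaluated at $z=1$, gives
\[
 \delta\,|(S^{-1})_{jj'}|\le2pR^p=2e\,p\,r^p\le6p\,r^p .
\]
Taking the infimum over $r$ and undoing the normalization completes the proof.

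\end{document}
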